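# A Short Proof of the Optimal Rate for Block Thresholding on Random Processes and Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of two theorems of Chicken on block thresholded wavelet regression with Gaussian errors of known variance. The sample points are either renewal times with a variance bound on the gaps or nearly uniform order statistics, and they are treated as equispaced. The risk is $O(n^{-2\alpha/(2\alpha+1)})$ over Hölder balls with $1/2\le\alpha\le r$, where $r$ is the number of vanishing moments; for renewal times the ball is also bounded in $L^2$. The threshold range $\lambda\ge1$ in the original statements needs correction. A constant threshold in that range gives the rate if and only if $\lambda\ge\lambda_\alpha$, an explicit number between $3.14$ and $4.51$. The proof covers all these constants, and all data-dependent thresholds confined to a fixed interval $[\lambda_\alpha,\bar\lambda]$.

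*MSC:* Primary 62G08; secondary 62G20.
*Key words and phrases.* Block thresholding, wavelets, random design, renewal process, Hölder class.

## 1 Introduction

Consider recovering a function $f$ on $[0,1]$ from

$$y_i=f(x_i)+\sigma\varepsilon_i,\qquad i=1,2,\dots,n, \tag{1}$$

with independent standard normal errors and known $\sigma>0$. For equally spaced $x_i$, Hall et al. (1998) and Cai (1999) showed that shrinking wavelet coefficients in blocks attains the minimax rate over a Hölder ball without knowledge of its smoothness:

$$\sup_{f\in\Lambda^\alpha(M)}\mathbb E\|\hat f-f\|_2^2\le Cn^{-2\alpha/(2\alpha+1)}. \tag{2}$$

Cai and Brown (1999) observed that uniformly distributed points may be sorted and then handled as if they were equally spaced. Their term-by-term estimator comes within a logarithmic factor of (2). Chicken (2003) removed that factor with block thresholding, for uniform and Poisson designs. Chicken (ms.) went on to state (2) for general renewal processes and for nearly uniform order statistics. These two theorems are the subject of this paper. (See also Chicken (2007); all comments here refer to the manuscript.) Chesneau (2007) treats iid designs of known density, using a different estimator and the concentration inequalities of Talagrand and Borell.

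The proof in Chicken (ms.) conditions on the design and imports Cai's Gaussian oracle inequality. For renewal processes it also conditions on the number of points used and on the position of the last one. It then estimates several exceptional events and rescaled moments, with separate cases for three dyadic sample sizes.

Two observations replace these steps. First, the shrinkage rule obeys a deterministic inequality, proved in a few lines, in which any perturbation of the data separates from the noise. No Gaussian oracle inequality is needed, and the theorem on order statistics follows from Jensen's inequality. Second, one random variable, the largest distance between the $i$th arrival and $i/n$, controls everything needed about a renewal process.

The deterministic inequality is a variant of Lemma 2 of Brown et al. (2008), which bounds the risk of a block under arbitrary noise; see also Chesneau et al. (2010). Brown et al. likewise split the coefficients into signal, small errors and Gaussian noise. Their remainder contains the indicator that the total error exceeds the threshold. Ours is a positive part, whose subadditivity lets the design error be removed using only its second moment. The chi-square exponent used below is the familiar one from Cai (1999).

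The statements in Chicken (ms.) require two corrections. The denominator $s\alpha+1$ in the exponent is a misprint for $2\alpha+1$. Also, the rate is asserted for every threshold $\lambda\ge1$, however chosen, although the bound used in the proof is for a constant $\lambda\ge4.50524$. We prove the rate for every constant $\lambda\ge1$ for which it is true, and disprove it for the others. Data-dependent thresholds are allowed if they stay in a bounded part of the valid range.

Notation is fixed in Section 2. The estimator and the theorems appear in Section 3, and the proofs in Section 4.

## 2 Wavelets and function spaces

Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis, supported in $[0,s]$ for a positive integer $s$. Assume that $\int\phi=1$ and that $\psi$ has $r\ge1$ vanishing moments, so it is orthogonal to polynomials of degree less than $r$. For $0\le k<2^j$, let $\phi_{jk}$ and $\psi_{jk}$ be the 1-periodizations of $2^{j/2}\phi(2^jx-k)$ and $2^{j/2}\psi(2^jx-k)$. Write

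$$\xi_{jk}=\langle f,\phi_{jk}\rangle,\qquad \theta_{jk}=\langle f,\psi_{jk}\rangle .$$

Fix a coarsest level $j_0\ge0$. The $\phi_{j_0k}$ and the $\psi_{jk}$, $j\ge j_0$, form an orthonormal basis of $L^2[0,1]$. For $J>j_0$, its members at levels below $J$ span the same space as the orthonormal functions $\phi_{Jk}$ (Daubechies (1992), Section 9.3). The discrete wavelet transform $W$ is the orthogonal matrix taking coordinates in the $\phi_{Jk}$ to coordinates in this wavelet basis.

Call $(j,k)$ an *interior* index if $k+s\le2^j$, and a *boundary* index otherwise. Each level has at most $s-1$ boundary indices. The function $f$ is not assumed to be periodic.

Let $\ell$ be the largest integer strictly below $\alpha$. The Hölder ball $\Lambda^\alpha(M)$ consists of the functions on $[0,1]$ with

$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le M|x-y|^{\alpha-\ell}$$

and, if $\alpha>1$, with $|f'|\le M$. Such functions satisfy $|f(x)-f(y)|\le M|x-y|^{\alpha\wedge1}$. Throughout,

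$$\gamma=\frac{2\alpha}{2\alpha+1}.$$

If $\alpha\ge1/2$, then $\gamma\le\alpha\wedge1$, and hence

$$|f(x)-f(y)|\le M|x-y|^\gamma. \tag{3}$$

Finally, $L^2(M)=\{f:\|f\|_2\le M\}$, and $|\cdot|$ applied to a vector is the Euclidean norm.

## 3 The estimator

Suppose first that there are $m=2^J$ observations, $J>j_0$, listed in the order of their sample points. Compute the empirical coefficients $(\hat\xi,\hat\theta)=m^{-1/2}Wy$. Let $L$ be a positive integer with $|L-\log m|\le1$. Cut each level $j_0\le j<J$ into consecutive blocks $B$ of length $L$, the last possibly shorter. Shrink each block by the James–Stein rule

$$\tilde\theta_B=\eta_{t_B}(\hat\theta_B),\qquad \eta_t(x)=\Big(1-\frac{t^2}{|x|^2}\Big)_+x,\qquad t_B^2=\frac{\lambda_BL\sigma^2}{m},$$

where $\eta_t(0)=0$ and $\lambda_B$ is the threshold for the block. The estimate is

$$\hat f=\sum_k\hat\xi_{j_0k}\phi_{j_0k}+\sum_{j=j_0}^{J-1}\sum_k\tilde\theta_{jk}\psi_{jk}. \tag{4}$$

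A random process supplies a random number of points $0<x_1<\dots<x_N\le1$. In this case we use the two-window construction analyzed in Chicken (ms.). If $N<2^{j_0+1}$, put $\hat f=0$. Otherwise, let $m$ be the largest power of two not exceeding $N$, and consider

$$(p,a,b)=(0,\ 0,\ x_m)\qquad\text{and}\qquad(p,a,b)=(N-m,\ x_{N-m+1},\ 1). \tag{5}$$

For each triple, compute (4) from $y_{p+1},\dots,y_{p+m}$ and carry the result from $[0,1]$ to the window $[a,b]$ by the increasing affine map. The windows cover $[0,1]$ because $N<2m$. Let $\hat f$ be the first estimate on $[0,x_m]$ and the second on $(x_m,1]$.

For a process of rate $n$, Chicken's proof also replaces an estimate by zero when $m\notin(n/4,2n)$ or $b-a<m/(2n)$. Our results hold with or without these cutoffs.

To describe the thresholds, put

$$\kappa(\lambda)=\tfrac12(\lambda-1-\log\lambda),$$

which increases on $[1,\infty)$, and define $\lambda_\alpha>1$ by $\kappa(\lambda_\alpha)=\gamma$. As $\alpha$ runs from $1/2$ to $\infty$, $\lambda_\alpha$ increases from $3.146\ldots$ to Cai's constant $4.50524\ldots$. The thresholds may depend on the block and on the data in any measurable way, subject to

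$$\lambda_\alpha\le\lambda_B\le\bar\lambda \tag{6}$$

for a fixed $\bar\lambda<\infty$. In particular, every constant threshold $\lambda\ge\lambda_\alpha$ is allowed. Constants $C$ depend only on $\alpha$, $M$, $\sigma$, $\bar\lambda$, $j_0$, the wavelets, and the number $c$ in the theorems.

**Theorem 1** *Let $n\ge1$, and let $X_1,X_2,\dots$ be iid and positive, with*

$$\mathbb EX_i=1/n,\qquad \operatorname{var}X_i\le c/n^2 .$$

*Put $S_i=X_1+\dots+X_i$. Fix $T\ge0$, and let $x_1<x_2<\cdots$ be the positive members of the sequence $S_i-T$. Observe $y_i=f(x_i)+\sigma\varepsilon_i$ at the $N$ points with $x_i\le1$, where the $\varepsilon_i$ are iid standard normal and independent of the process. If $\alpha\in[1/2,r]$, $0<M<\infty$ and (6) holds, then the two-window estimator satisfies*

$$\sup_{f\in\Lambda^\alpha(M)\cap L^2(M)}\mathbb E\|\hat f-f\|_2^2\le Cn^{-2\alpha/(2\alpha+1)}.$$

Thus the same bound holds on every observation interval $(T,T+1]$, whether or not the process starts at its left end.

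**Theorem 2** *Let $n=2^J$, $J>j_0$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of an iid sample on $[0,1]$, with*

$$|\mathbb EX_{(i)}-i/n|\le cn^{-1/2},\qquad\operatorname{var}X_{(i)}\le c/n .$$

*Observe $y_i=f(X_{(i)})+\sigma\varepsilon_i$, where the $\varepsilon_i$ are iid standard normal. If $\alpha\in[1/2,r]$, $0<M<\infty$ and (6) holds, then the estimator (4) with $m=n$ satisfies*

$$\sup_{f\in\Lambda^\alpha(M)}\mathbb E\|\hat f-f\|_2^2\le Cn^{-2\alpha/(2\alpha+1)}.$$

Thresholds in $[\lambda_r,\bar\lambda]$ satisfy (6) for all $\alpha\in[1/2,r]$ at once, so the estimators are adaptive.

Both theorems apply to BlockSure, which selects thresholds by minimizing Stein's unbiased risk estimate, provided the minimization is over such an interval. It may be done globally, by level or by block. Unrestricted minimization is not covered here, nor is it covered by the constant-threshold bound on which the original proof rests.

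The lower limit in (6) cannot be reduced.

**Theorem 3** *In the setting of either theorem, replace (6) by a constant threshold $\lambda\in[1,\lambda_\alpha)$. Then, for $f=0$,*

$$n^{2\alpha/(2\alpha+1)}\,\mathbb E\|\hat f-f\|_2^2\to\infty\qquad(n\to\infty).$$

## 4 Proofs

### 4.1 Preliminaries

The first lemma collects standard coefficient bounds. Its proof is included to account for the endpoints.

**Lemma 1** *Let $f\in\Lambda^\alpha(M)$, $0<\alpha\le r$. Then $|\theta_{jk}|\le C2^{-j/2}$ for all indices, and $|\theta_{jk}|\le C2^{-j(\alpha+1/2)}$ for interior indices. For $m=2^J$,*

$$\sum_{i=1}^m\big(\xi_{J,i-1}-m^{-1/2}f(i/m)\big)^2\le Cm^{-\gamma}.$$

**Proof:** Let $F$ be the periodic extension of $f$ from $[0,1)$. For any polynomial $P$ of degree less than $r$,

$$\theta_{jk}=2^{-j/2}\int_0^s(F-P)\Big(\frac{k+u}{2^j}\Big)\psi(u)\,du .$$

Taking $P=f(0)$ gives the first bound, since $|F-f(0)|\le M$. At an interior index, take the Taylor polynomial of $f$ of degree $\ell$ at $k2^{-j}$. Then $|F-P|\le M(s2^{-j})^\alpha$ in the integral, which gives the second bound. Similarly,

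$$\xi_{J,i-1}-m^{-1/2}f(i/m)=m^{-1/2}\int_0^s\Big[F\Big(\frac{i-1+u}{m}\Big)-f\Big(\frac im\Big)\Big]\phi(u)\,du .$$

The bracket is bounded in absolute value by $M(s/m)^{\alpha\wedge1}$ at interior indices, and by $M$ at the fewer than $s$ others. The sum of squares is therefore at most $Cm^{-2(\alpha\wedge1)}+Cm^{-1}\le Cm^{-\gamma}$. ∎

**Lemma 2** *For all vectors $\theta,w$ of the same dimension and all $t>0$,*

$$|\eta_t(\theta+w)-\theta|\le3(|\theta|\wedge t)+2(|w|-t)_+ .$$

**Proof:** For $x\ne0$,

$$|\eta_t(x)-x|=|x|\wedge\frac{t^2}{|x|}\le t,\qquad |\eta_t(x)|=(|x|-t)_+\Big(1+\frac t{|x|}\Big)\le2(|x|-t)_+ , \tag{7}$$

and both bounds also hold at $x=0$. By the first, the error is at most $t+|w|\le2t+(|w|-t)_+$. By the second, it is at most $|\theta|+2(|\theta|+|w|-t)_+\le3|\theta|+2(|w|-t)_+$. ∎

The next lemma says that an arbitrary perturbation of equispaced data costs at most a constant times its mean square.

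**Lemma 3** *Let $f\in\Lambda^\alpha(M)$, $0<\alpha\le r$, and $m=2^J$, $J>j_0$. Suppose that*

$$y_i=f(i/m)+d_i+\sigma\varepsilon_i,\qquad i=1,\dots,m,$$

*where the $\varepsilon_i$ are iid standard normal and the $d_i$ are any random variables. For any random thresholds satisfying (6), the estimator (4) obeys*

$$\mathbb E\|\hat f-f\|_2^2\le Cm^{-\gamma}+\frac Cm\sum_{i=1}^m\mathbb Ed_i^2 .$$

**Proof:** Write the vector of empirical coefficients as the vector of true coefficients plus $e+z$, where $z=\sigma m^{-1/2}W\varepsilon$. Since $W$ is orthogonal, the entries of $z$ are iid $N(0,\sigma^2/m)$, and Lemma 1 gives

$$|e|^2=\sum_{i=1}^m\big(m^{-1/2}(f(i/m)+d_i)-\xi_{J,i-1}\big)^2\le Cm^{-\gamma}+\frac2m\sum_{i=1}^m d_i^2 .$$

Let $t_0^2=\lambda_\alpha L\sigma^2/m$ and $t_1^2=\bar\lambda L\sigma^2/m$. By Lemma 2 and (6), for every outcome,

$$|\tilde\theta_B-\theta_B|\le3(|\theta_B|\wedge t_1)+2|e_B|+2(|z_B|-t_0)_+ .$$

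Square and sum over the blocks. The $2^{j_0}$ unshrunk coarse coefficients add at most $2\mathbb E|e|^2+C/m$ to the risk. Parseval's identity yields

$$\mathbb E\|\hat f-f\|_2^2\le C\big(\mathbb E|e|^2+m^{-1}+A_1+A_2\big),$$

where

$$A_1=\sum_B\mathbb E(|z_B|-t_0)_+^2,\qquad A_2=\sum_B(|\theta_B|^2\wedge t_1^2)+\sum_{j\ge J}\sum_k\theta_{jk}^2 .$$

It remains to bound $A_1$ and $A_2$ by $Cm^{-\gamma}$.

For $A_1$, take $h=(1-1/\lambda_\alpha)/2$ and use

$$(\sqrt u-\sqrt v)_+^2\le(u-v)_+\le h^{-1}\exp\{h(u-v)\},\qquad u,v\ge0 .$$

The variable $m|z_B|^2/\sigma^2$ is chi-square with at most $L$ degrees of freedom. Hence

$$\mathbb E(|z_B|-t_0)_+^2\le\frac{\sigma^2}{hm}(1-2h)^{-L/2}\exp(-h\lambda_\alpha L)=\frac{\sigma^2}{hm}\exp\{-\kappa(\lambda_\alpha)L\}\le Cm^{-1-\gamma}.$$

There are at most $m$ blocks, so $A_1\le Cm^{-\gamma}$.

For $A_2$, use the bound $t_1^2$ on each block that lies in a level with $2^j\le m^{1-\gamma}$ or contains a boundary index. There are at most $2m^{1-\gamma}/L+sJ$ such blocks. Every remaining coefficient either is interior with $2^j>m^{1-\gamma}$, or is a boundary coefficient with $j\ge J$. By Lemma 1,

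$$A_2\le Cm^{-\gamma}+C\frac{(\log m)^2}{m}+C\sum_{j:\,2^j>m^{1-\gamma}}2^{-2j\alpha}+C\sum_{j\ge J}2^{-j}\le Cm^{-\gamma},$$

because $2\alpha(1-\gamma)=\gamma<1$. ∎

### 4.2 Theorem 2

Apply Lemma 3 with $m=n$ and $d_i=f(X_{(i)})-f(i/n)$. By (3) and Jensen's inequality,

$$\mathbb Ed_i^2\le M^2\big(\mathbb E(X_{(i)}-i/n)^2\big)^\gamma\le M^2\Big(\frac{c+c^2}n\Big)^\gamma .$$

The theorem follows. ∎

### 4.3 Theorem 1

Define

$$D=\frac1n+\max_{1\le i\le2n}\Big|x_i-\frac in\Big| ,$$

and let $R$ be the conditional expectation of $\|\hat f-f\|_2^2$ given the entire process. We show that

$$\mathbb E(D\wedge1)^2\le C/n \tag{8}$$

and

$$R\le Cn^{-\gamma}+C(D\wedge1)^{2\gamma}. \tag{9}$$

Jensen's inequality then gives $\mathbb ER\le Cn^{-\gamma}$, as required.

*Proof of (8).* The index of the first arrival after $T$ is a finite stopping time, so the gaps $x_{i+1}-x_i$, $i\ge1$, are iid copies of $X_1$. Doob's $L^2$ maximal inequality gives

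$$\mathbb E\max_{1\le i\le2n}\Big(x_i-x_1-\frac{i-1}n\Big)^2\le4\cdot2n\cdot\frac c{n^2}=\frac{8c}{n}.$$

Also $\mathbb E(x_1\wedge1)^2\le\mathbb Ex_1\le(1+c)/n$. For $T=0$ this is immediate. For general $T$ it is the inequality of Lorden (1970): the expected overshoot of a renewal process over any level is at most $\mathbb EX_1^2/\mathbb EX_1$. Now (8) follows from

$$D\wedge1\le\frac2n+(x_1\wedge1)+\max_{1\le i\le2n}\Big|x_i-x_1-\frac{i-1}n\Big| .$$

*Proof of (9).* Fix the process. The errors remain iid standard normal. For either window in (5), put

$$g(u)=f(a+(b-a)u),\qquad u_i=a+(b-a)i/m .$$

Since $0<b-a\le1$, we have $g\in\Lambda^\alpha(M)$. Moreover, $y_{p+i}=g(i/m)+d_i+\sigma\varepsilon_{p+i}$ with $d_i=f(x_{p+i})-f(u_i)$. Carrying an estimate to $[a,b]$ multiplies its squared error by $b-a\le1$. By Lemma 3 and (3), the conditional risk on the window is therefore at most

$$Cm^{-\gamma}+C\max_{1\le i\le m}|x_{p+i}-u_i|^{2\gamma}. \tag{10}$$

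This is always bounded by a constant, and a zero estimate costs at most $\|f\|_2^2\le M^2$. Thus $R\le C$ for every realization, which proves (9) when $D>1/10$ or $n<2^{j_0+2}$.

Suppose then that $D\le1/10$ and $n\ge2^{j_0+2}$. For $1\le i\le2n$, the point $x_i$ is within $D$ of both $i/n$ and $(i-1)/n$. In particular $x_1\le1<x_{\lfloor2n\rfloor}$, so $1\le N<\lfloor2n\rfloor$. From $x_N\le1<x_{N+1}$ we obtain

$$|N/n-1|\le D .$$

Consequently $N\ge2^{j_0+1}$ and $9n/20<m<2n$. Both windows satisfy

$$|a-p/n|\le D,\qquad|b-(p+m)/n|\le D. \tag{11}$$

Hence $b-a\ge m/n-1/5>m/(2n)$, and no cutoff applies. Averaging the two bounds in (11) with weights $1-i/m$ and $i/m$ gives $|u_i-(p+i)/n|\le D$. Therefore $|x_{p+i}-u_i|\le2D$, and (10) gives (9). ∎

### 4.4 Theorem 3

Choose $\mu\in(\lambda,\lambda_\alpha)$, so that $\mu>1$ and $\kappa(\mu)<\gamma$. Cramér's theorem for sums of independent $\chi_1^2$ variables (Dembo and Zeitouni (1998), Section 2.2) states that

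$$L^{-1}\log P(\chi_L^2\ge\mu L)\to-\kappa(\mu)\qquad(L\to\infty).$$

When $f=0$, the empirical coefficients are iid $N(0,\sigma^2/m)$. Level $J-1$ has $\lfloor m/(2L)\rfloor$ full blocks, and (7) shows that $|\eta_t(x)|\ge(|x|-t)_+$. The risk of (4) is thus at least

$$\Big\lfloor\frac m{2L}\Big\rfloor\frac{L\sigma^2}m\big(\sqrt\mu-\sqrt\lambda\big)^2P(\chi_L^2\ge\mu L)=m^{-\kappa(\mu)+o(1)} .$$

Taking $m=n$ proves the claim in the setting of Theorem 2.

In the setting of Theorem 1, (8) shows that $P(D\le1/10)\to1$. On this event, for large $n$, we found that $9n/20<m<2n$, no cutoff applies, and the first window has length greater than $1/5$. Applying the same lower bound conditionally on the process, that window alone contributes at least $n^{-\kappa(\mu)+o(1)}$ to the risk. ∎

## References

Brown, L. D., Cai, T. T. and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* **36** 2055–2084.

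Cai, T. T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. T. and Brown, L. D. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

Chesneau, C. (2007). Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk. *Electron. J. Statist.* **1** 331–346.

Chesneau, C., Fadili, J. and Starck, J.-L. (2010). Stein block thresholding for image denoising. *Appl. Comput. Harmon. Anal.* **28** 67–88.

Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Statist. Plann. Inference* **116** 113–129.

Chicken, E. (2007). Nonparametric regression with sample design following a random process. *Comm. Statist. Theory Methods* **36** 1915–1936.

Chicken, E. (ms.). Nonparametric regression on random processes and designs. Manuscript, Florida State University.

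Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* **41** 520–527.
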